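# The complexity of minimizing unrestricted and read-twice BDDs

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary Decision Diagrams (BDDs), or branching programs, are a basic representation of Boolean functions. Their minimization has mainly been studied for the read-once variants, where the decision problem belongs to NP or MA. It is shown that deciding whether a given unrestricted BDD has an equivalent BDD of size at most $B$ is $\Sigma_2^p$-complete under polynomial time many-one reductions. The same holds for acyclic nondeterministic BDDs and for syntactic read-$k$-times BDDs for every fixed $k\ge 2$. In all these cases it is $\Sigma_2^p$-hard to approximate the minimum size within a factor $c\log^2N$, where $N$ is the size of the given diagram and $c>0$ is a constant. For Indexed BDDs with a fixed number $k\ge2$ of layers the factor is $N^\gamma$, where $\gamma>0$ depends on $k$. A polynomial factor is also obtained for OBDDs of incompletely specified functions whose care set is given by an OBDD with its own variable ordering. Hence, unless the polynomial hierarchy collapses, no polynomial time algorithm achieves these ratios, even with an NP oracle.

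*Keywords:* Binary decision diagram; Branching program; Polynomial hierarchy; Nonapproximability; Multiparty communication

## 1. Introduction

Formulas, circuits and Binary Decision Diagrams (BDDs) are the three classical representations of Boolean functions. Restricted BDDs, above all the Ordered BDDs (OBDDs) of Bryant [6], also serve as data structures in hardware verification. Since memory is the limiting resource there, one would like to replace a diagram by a smallest equivalent one. This task is known to be hard for diagrams that test each variable at most once. Here we determine its complexity when tests may be repeated.

A *BDD* is a directed acyclic graph with a source and two terminals, labeled 0 and 1. Every internal node carries a variable and has a 0-edge and a 1-edge leaving it. An input activates at each node the edge that agrees with the value of its variable. The input is accepted if an activated path leads from the source to the 1-terminal. A *nondeterministic BDD* is also acyclic, but may contain unlabeled internal nodes, both of whose outgoing edges are always activated. The *size* $|G|$ of a diagram $G$ is the number of its internal nodes.

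We consider the following restrictions of BDDs.

- In a *$k$-BDD*, or syntactic read-$k$-times branching program, no directed path contains more than $k$ tests of the same variable. The 1-BDDs are called *Free BDDs* (FBDDs).
- In an *OBDD* all paths test the variables in accordance with one ordering, each at most once.
- A *$k$-IBDD*, or Indexed BDD [12], is divided into $k$ layers. No edge leads to an earlier layer, and each layer obeys the OBDD condition for an ordering of its own. The layers and orderings are part of the representation.

The conjunction of two diagrams is represented by their *concatenation*, in which the edges to the 1-terminal of the first diagram lead to the source of the second. Concatenating two FBDDs gives a 2-BDD. Concatenating two OBDDs gives a 2-IBDD.

For each class $\mathcal C$ of diagrams there is a minimization problem.

**Minimum $\mathcal C$ (Min$\mathcal C$)**
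*Instance:* A diagram $G\in\mathcal C$.
*Problem:* Find a smallest diagram in $\mathcal C$ that is equivalent to $G$.

We also treat incompletely specified functions.

**Minimum OBDD with Don't Cares (MinDCOBDD)**
*Instance:* OBDDs $A$ and $E$, whose variable orderings may differ.
*Problem:* Find a smallest OBDD, with any ordering, that agrees with $E$ on all inputs accepted by $A$.

The decision versions ask whether there is a solution of size at most a given number $B$. Throughout, $N$ is the total size of the given diagrams. We prove four theorems.

**Theorem 1.** *Let $k\ge2$ be fixed, and let $\mathcal C$ be the class of BDDs, of nondeterministic BDDs, of $k$-BDDs or of $k$-IBDDs. The decision version of Min$\mathcal C$ is $\Sigma_2^p$-complete under polynomial time many-one reductions.*

**Theorem 2.** *There is a constant $c>0$ such that, given a 2-BDD $G$ of size $N$ and a number $B$, it is $\Sigma_2^p$-hard to distinguish the following cases.*

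1. *$G$ is equivalent to the conjunction of two OBDDs of total size at most $B$.*
2. *Every nondeterministic BDD equivalent to $G$ has size greater than $c(\log N)^2B$.*

*In particular, for BDDs, nondeterministic BDDs and $k$-BDDs with $k\ge2$, the minimum size is $\Sigma_2^p$-hard to approximate within the factor $c\log^2N$.*

**Theorem 3.** *For every fixed $k\ge2$ there is a constant $\gamma>0$ such that the minimum size of $k$-IBDDs is $\Sigma_2^p$-hard to approximate within the factor $N^\gamma$. This holds even if the given diagram is a concatenation of two OBDDs.*

**Theorem 4.** *The decision version of MinDCOBDD is $\Sigma_2^p$-complete. For some constant $\gamma>0$ the optimum is $\Sigma_2^p$-hard to approximate within the factor $N^\gamma$.*

Thus a polynomial time algorithm with a satisfiability oracle cannot achieve these ratios unless the polynomial hierarchy equals $\mathrm{P}^{\mathrm{NP}}$. Such an oracle is enough to test two diagrams for equivalence, so minimization is hard for a reason beyond the hardness of that test.

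The condition $k\ge2$ cannot be dropped unless the hierarchy collapses. Equivalence of OBDDs is decidable in polynomial time [8], and equivalence of FBDDs belongs to coRP [3]. Hence the decision versions of MinOBDD and MinFBDD belong to NP and MA, respectively, and both classes are contained in $\Pi_2^p$.

The earlier hardness results for decision diagrams that we know of concern the first level of the hierarchy. Bollig and Wegener [5] proved that MinOBDD is NP-hard. Sieling excluded, unless P = NP, constant factor approximations for MinOBDD [18] and approximation schemes for MinFBDD and for the construction of smallest OBDDs and FBDDs consistent with given examples [17]. OBDD minimization with don't cares and one fixed ordering is NP-complete [15]. Satisfiability of 2-IBDDs is NP-complete [4], which makes the problems in Theorem 1 coNP-hard. Glinskih and Riazanov [9] showed that compressing an unrestricted branching program for a partial function is both NP-hard and coNP-hard.

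For other representations more is known. Umans proved the $\Sigma_2^p$-completeness of DNF minimization [22] and its $\Sigma_2^p$-hardness of approximation [21]. Formula minimization is $\Sigma_2^p$-complete under Turing reductions by Buchfuhrer and Umans [7], and under many-one reductions by Jaakkola [11]. Completeness for circuits was established in the recent preprint [16]. These results do not transfer to BDDs, because the simulations between the models do not preserve minimum size.

Our proof uses several known tools.

- Dispersers and efficiently decodable codes were used to create gaps in the polynomial hierarchy by Umans [21] and by Mossel and Umans [14]. Lemma 7 is a variant of their technique.
- Replacing a variable by a block of variables in order to control its tests appears in [17] for FBDDs and in [7] for formulas.
- Checking a CNF in two passes over copies of its variables is the method of [4].
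- Turning a sequence of tests into a communication protocol goes back to Alon and Maass [1] and to Babai, Nisan and Szegedy [2].

The new ingredient is a function that connects these tools. Each of its bits is stored in many data variables, and the input itself specifies which ones. The input also selects one of many orders in which the bits have to be combined. A solution of the $\Sigma_2^p$ instance allows us to reserve separate data variables for each order, so that a constant number of tests per variable suffices. If there is no solution, we first inspect the diagram and then store the bits in variables that it tests at the wrong places.

Section 2 collects the facts that we cite. Section 3 contains the reduction and the proof of Theorem 2. In Section 4 we change its parameters to obtain Theorems 3 and 4, and we complete the proof of Theorem 1. Two lemmas are proved in Section 5, and Section 6 lists open problems.

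## 2. Preliminaries

Logarithms are to base 2. An instance of $\mathrm{QSAT}_2$ is a sentence
$$\psi=\exists\alpha\,\forall z\ \varphi(\alpha,z),$$
where $\varphi$ is a Boolean formula and $\alpha,z$ are tuples of Boolean variables. Deciding its truth is $\Sigma_2^p$-complete [19,23]. We call $\alpha$ *refutable* if $\varphi(\alpha,z)=0$ for some $z$. Thus $\psi$ is false iff every $\alpha$ is refutable.

It is *$\Sigma_2^p$-hard to distinguish* two cases if some polynomial time function maps true sentences to the first case and false sentences to the second. A minimization problem is *$\Sigma_2^p$-hard to approximate within $\rho(N)$* if this holds for the cases $\mathrm{OPT}\le B$ and $\mathrm{OPT}>\rho(N)B$. Any estimate between $\mathrm{OPT}$ and $\rho(N)\mathrm{OPT}$ then decides $\mathrm{QSAT}_2$.

A variable of a diagram is set to a constant by deleting its nodes and redirecting their incoming edges to the appropriate successors. This applies to nondeterministic BDDs as well, and it creates no new nodes.

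We need the list decoding algorithm for Reed–Solomon codes.

**Theorem 5** (Sudan [20], Guruswami and Sudan [10]). *Let $K$ be a finite field and $Z\subseteq K\times K$. Let $D<|K|$ and $t$ be positive integers with $t^2>2D|Z|$. All polynomials of degree at most $D$ whose graph contains at least $t$ points of $Z$ can be listed deterministically in time polynomial in $|K|$.*

The *generalized inner product* of a Boolean $n\times d$ matrix $\xi$ is
$$\mathrm{GIP}_{n,d}(\xi)=\bigoplus_{i=1}^n\bigwedge_{j=1}^d\xi_{ij}.$$
A *cylinder intersection* is a set of such matrices of the form $C_1\cap\dots\cap C_d$, where membership in $C_j$ does not depend on column $j$. The discrepancy bound for GIP has the following consequence.

**Theorem 6** (Babai, Nisan and Szegedy [2]; see also [13, Chapter 6]). *Let $d\ge2$. A cylinder intersection on which $\mathrm{GIP}_{n,d}$ is constant contains at most a fraction $\exp(-n/4^d)$ of all matrices.*

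## 3. The complexity of BDD minimization

We first turn $\mathrm{QSAT}_2$ into a problem about an implicitly given family of sets. Let $V$ be a finite set, and let $\Phi(\chi,w)$ be a CNF, where $\chi=(\chi_v)_{v\in V}$. The family $\mathcal I$ *defined by* $\Phi$ consists of the sets $I\subseteq V$ whose characteristic vector $\chi$ satisfies $\Phi(\chi,w)$ for some $w$. A *hitting set* is a subset of $V$ that meets every member of $\mathcal I$.

**Lemma 7.** *Given $\psi$ and a power of two $q\ge\max(2,|\psi|)$, one can construct in time polynomial in $q$ a set $V$ with $|V|=256q^9$ and a CNF $\Phi$ such that the family $\mathcal I$ defined by $\Phi$ has the following properties.*

1. *$V$ is a hitting set.*
2. *If $\psi$ is true, $V$ can be partitioned into $q$ hitting sets.*
3. *If $\psi$ is false, every $I\subseteq V$ with $|I|\ge|V|/q$ belongs to $\mathcal I$.*

The proof is given in Section 5.

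Let $m$ be a power of two with $2\le m\le q$, and let $F$ be the field with $m$ elements. We call the elements of $F^2$ *points*. For each *slope* $a\in F$ the points are partitioned into the $m$ *lines*
$$L_{a,b}=\{(t,at+b)\mid t\in F\},\qquad b\in F.$$

We define a function $f$ that depends on $\psi$, $q$ and $m$. Its *data variables* are $y_{g,v}$ for $g\in F^2$ and $v\in V$. Their number is
$$U=m^2|V|.$$
All other variables are *control variables*. They are the following.

- For each point $g$ there is a private set of variables for $\Phi$, called *masters*. They include variables $\chi_{g,v}$, which describe the set $I_g=\{v\mid\chi_{g,v}=1\}$.
- For each point $g$ and each occurrence of a variable in $\Phi$ there is a *copy* of the corresponding master.
- There are $\log m$ variables that encode a slope $a$.

The function $f$ takes the value 1 iff the following four conditions hold.

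**(C1)** Every copy has the value of its master.

**(C2)** For each $g$, the variables $y_{g,v}$ with $v\in I_g$ have a common value $e_g$.

**(C3)** For each $g$, the CNF $\Phi$ is satisfied when every literal is evaluated on its own copy.

**(C4)** $\displaystyle\bigoplus_{b\in F}\ \bigwedge_{g\in L_{a,b}}e_g=1$.

Conditions (C1) and (C3) imply $I_g\in\mathcal I$. Then $I_g$ is nonempty by Lemma 7(1), so the values $e_g$ in (C4) are well defined.

Nodes labeled by data variables are called *data nodes*, and nodes labeled by control variables are called *control nodes*. The next lemma gives the upper bounds.

**Lemma 8.** *There is an OBDD $A$ with at most $3U$ data nodes, and for every sequence $\mathcal H=(H_a)_{a\in F}$ of hitting sets there is an FBDD $E_{\mathcal H}$, such that the following hold.*

1. *The conjunction of $A$ and $E_{\mathcal H}$ is $f$.*
2. *$E_{\mathcal H}$ has at most $2m^2\sum_a|H_a|$ data nodes, and it has no more control nodes than $E_{(V,\dots,V)}$.*
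3. *If the sets $H_a$ are pairwise disjoint, $E_{\mathcal H}$ is an OBDD.*

*Given $\Phi$ and $\mathcal H$, both diagrams can be constructed in time polynomial in $q$.*

For the lower bound, we say that the data nodes of a diagram are *arranged in $M$ levels* if they are partitioned into a sequence of $M$ sets with two properties. All nodes of a level have the same label, and every directed path visits data nodes in strictly increasing levels.

A topological ordering shows that $S$ data nodes can always be arranged in $S$ levels. The data nodes of a $k$-IBDD can be arranged in at most $kU$ levels, one for each layer and data variable.

**Lemma 9.** *Let $\psi$ be false. Let $d\ge2$ and $r,p\ge1$ be integers, put $\delta=4^{-r/d}$, and assume*
$$8dr^2<\delta^2p,\qquad 2p\le U,\qquad 64d\le\delta m,\qquad 2^{d+1}\le m. \tag{1}$$
*If a nondeterministic BDD for $f$ has $S$ data nodes that are arranged in at most $rU/2$ levels, then*
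$$(S+1)^p\ \ge\ \frac14\exp\!\left(\frac{m}{2\cdot4^d}\right).$$

Lemma 9 puts no bound on the number of control nodes. Its proof is also deferred to Section 5.

**Proof of Theorem 2.** Let $\ell$ be the smallest multiple of 16 such that $q=2^\ell$ is at least $|\psi|$ and at least a sufficiently large absolute constant. Then $q=O(|\psi|)$. We choose $m=q$.

By Lemma 7(1) and Lemma 8, the concatenation $G_0$ of $A$ and $E_{(V,\dots,V)}$ is a 2-BDD for $f$. Let $W$ be the number of its control nodes.

We replace each data variable by the conjunction of a *block* of $W$ new variables, and we call the resulting function $f^*$. Any diagram for $f$ becomes a diagram for $f^*$ if each data node is replaced by a chain of $W$ nodes that tests the block. The 0-edges of the chain lead to the old 0-successor, and its last 1-edge leads to the old 1-successor. This operation maps OBDDs to OBDDs and FBDDs to FBDDs.

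Let $G$ be the 2-BDD obtained from $G_0$ in this way. The reduction outputs $G$ and
$$B=6UW.$$
It runs in polynomial time, and $N=|G|\le q^{c_0}$ for an absolute constant $c_0$.

*Suppose that $\psi$ is true.* By Lemma 7(2) there is a sequence $\mathcal H$ of $m$ hitting sets that partition $V$. By Lemma 8, $f$ is the conjunction of the OBDDs $A$ and $E_{\mathcal H}$. Together they have at most $3U+2m^2|V|=5U$ data nodes and at most $W$ control nodes. Hence $f^*$ is the conjunction of two OBDDs of total size at most $5UW+W\le B$.

*Suppose that $\psi$ is false.* We choose
$$d=\ell/8,\qquad r=\ell^2/128,\qquad p=q^{1/2}.$$
These numbers are integers, and $\delta=q^{-1/8}$ and $4^d=q^{1/4}$. Since $\delta^2p=q^{1/4}$ and $\delta m=q^{7/8}$, the conditions (1) hold for large $q$.

Assume that some nondeterministic BDD for $f$ has $S\le rU/2$ data nodes. Then Lemma 9 applies, and taking $p$th roots yields
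$$S+1\ \ge\ \tfrac14\exp(q^{1/4}/2).$$
For large $q$ this contradicts $S\le rU/2=\ell^2q^{11}$. So every nondeterministic BDD for $f$ has more than $rU/2$ data nodes.

Now let $D$ be a nondeterministic BDD for $f^*$. In each block we keep a variable that labels the fewest nodes of $D$, and we set the other variables of the block to 1. Up to the names of the variables, the result is a nondeterministic BDD for $f$ with at most $|D|/W$ data nodes. Therefore
$$|D|>\frac{rUW}{2}=\frac{\ell^2}{1536}\,B. \tag{2}$$
Since $\log N\le c_0\ell$, the theorem holds with $c=1/(1536c_0^2)$.

The last assertion of the theorem follows because each of the named classes contains all 2-BDDs and consists of nondeterministic BDDs. □

**Proof of Lemma 8.** The OBDD $A$ checks (C1) and (C2), one point after another. While working on the point $g$, it keeps a state from $\{*,0,1\}$, initially $*$.

For each $v\in V$ it reads $\chi_{g,v}$ and all its copies, and it rejects if they differ. If $\chi_{g,v}=1$, it then tests $y_{g,v}$. In state $*$ it takes the value of $y_{g,v}$ as its new state. In state 0 or 1 it rejects unless the value equals the state. Finally, it compares the remaining masters of $g$ with their copies.

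The variables are read in a fixed order with constant memory, and each data variable labels at most three nodes.

The diagram $E_{\mathcal H}$ first checks (C3), clause by clause, with one node for each copy. Next it reads the slope by a complete decision tree. The branch for the slope $a$ runs through the lines $L_{a,b}$ and, on each line, through its points. It keeps a parity bit, initially 0.

At a point $g$ it tests the masters $\chi_{g,v}$ with $v\in H_a$ in a fixed order. It rejects if all of them are 0. At the first $v$ with $\chi_{g,v}=1$ it tests $y_{g,v}$.

- If $y_{g,v}=0$, it proceeds to the next line.
- If $y_{g,v}=1$, it proceeds to the next point of the line. If $g$ was the last point, it flips the parity bit and proceeds to the next line.

After the last line it outputs the parity bit.

We use one control node and one data node for each choice of $a$, the parity bit, $g$ and $v\in H_a$. This proves the second assertion.

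Each point lies on exactly one line of slope $a$. So no directed path tests a variable twice, and $E_{\mathcal H}$ is an FBDD. If the sets $H_a$ are disjoint, different branches test disjoint sets of variables. Their orderings can then be written one after another, following the copies and the slope variables. This proves the third assertion.

It remains to check the first assertion. If one of (C1)–(C3) fails, $A$ or $E_{\mathcal H}$ rejects. Otherwise $A$ accepts, and each $I_g$ belongs to $\mathcal I$ and therefore meets $H_a$. By (C2), the data variable tested at $g$ has the value $e_g$. Hence $E_{\mathcal H}$ accepts iff (C4) holds. □

## 4. The complexity of minimizing IBDDs and OBDDs with don't cares

The diagram $G_0$ of the previous section need not be an IBDD, because its second part uses a different ordering for each slope. We now make the plane so small that one ordering suffices, at a polynomial cost in size. Blocks are not needed.

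We replace $E_{(V,\dots,V)}$ by the following OBDD $E'$. It checks (C3), reads the slope $a$, and then visits all points in a fixed order that does not depend on $a$. At the point $g$ it searches for the first $v\in V$ with $\chi_{g,v}=1$ and tests $y_{g,v}$. It rejects if there is no such $v$.

The OBDD remembers $a$ and the set of lines of slope $a$ on which it has found the value 0. This takes at most $m2^m$ states. At the end it accepts iff the number of the other lines of slope $a$ is odd.

As in Lemma 8, the conjunction of $A$ and $E'$ is $f$. Moreover, there is an absolute integer constant $c_1\ge1$ such that, for all $m\le q$ and all $\mathcal H$,
$$|A|+|E_{\mathcal H}|\le q^{c_1}\qquad\text{and}\qquad |A|+|E'|\le2^mq^{c_1}.$$

**Proof of Theorem 3.** Fix $k\ge2$ and put
$$d=2,\qquad r=2k,\qquad p=64k^2\,16^k+1.$$
Then $\delta=4^{-k}$ and $8dr^2<\delta^2p$.

Let $q$ be the smallest power of two that is at least $|\psi|$ and at least a sufficiently large constant depending on $k$. Let $m$ be the smallest power of two with $m\ge128pc_1\log q$. For large $q$ we have $m\le q$, and the remaining conditions in (1) hold.

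The reduction outputs the concatenation of $A$ and $E'$, together with $B=q^{c_1}$. Since $2^m\le q^{256pc_1}$, it runs in polynomial time, and
$$N\le q^{(256p+1)c_1}.$$
With $\gamma=1/(256p+1)$ we obtain $N^\gamma B\le q^{2c_1}$.

If $\psi$ is true, we take as $\mathcal H$ any $m$ of the $q$ disjoint hitting sets from Lemma 7(2). The concatenation of $A$ and $E_{\mathcal H}$ is a 2-IBDD for $f$, and hence a $k$-IBDD, of size at most $B$.

If $\psi$ is false, consider a $k$-IBDD for $f$ with $S$ data nodes. They are arranged in at most $kU=rU/2$ levels. Lemma 9 gives
$$(S+1)^p\ge\tfrac14\exp(m/32)\ge\tfrac14q^{4pc_1}.$$
For large $q$ it follows that
$$S>q^{3c_1}, \tag{3}$$
which exceeds $N^\gamma B$. □

**Proof of Theorem 4.** We use the preceding construction for $k=2$, and output the instance $(A,E')$ with the same bound $B$.

If $\psi$ is true, $E_{\mathcal H}$ is an OBDD of size at most $B$. On the inputs accepted by $A$, both $E_{\mathcal H}$ and $E'$ compute $f$. So $E_{\mathcal H}$ is a solution.

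If $\psi$ is false, let $D$ be any solution. The concatenation of $A$ and $D$ is a 2-IBDD for $f$. By (3),
$$|D|>q^{3c_1}-|A|\ge q^{2c_1}\ge N^\gamma B.$$

This proves both hardness statements. For membership in $\Sigma_2^p$, we guess an ordering and an OBDD of size at most $\min(B,N)$, and check its value on all inputs accepted by $A$. □

**Proof of Theorem 1.** For $k$-IBDDs, hardness follows from Theorem 3. For the other classes it follows from the reduction for Theorem 2, because the right side of (2) exceeds $B$ for large $\ell$.

For membership, we guess a diagram of size at most $\min(B,N)$ on the variables of the given one, together with layers and orderings in the case of IBDDs. Membership in $\mathcal C$ can be checked in polynomial time. For $k$-BDDs this takes one longest path computation in an acyclic graph for each variable. All the diagrams considered can be evaluated in polynomial time, so equivalence is expressed by one universal quantifier. □

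## 5. Proof of Lemmas 7 and 9

**Proof of Lemma 7.** Let $K$ be the field with $Q=16q^4$ elements. It can be constructed in time polynomial in $q$ by exhaustive search. Let $T=\mathrm{GF}(2)^{\log q}$, and fix a surjective $\mathrm{GF}(2)$-linear map $\lambda:K\to T$. We put
$$V=K\times K\times T.$$
Then $|V|=Q^2q=256q^9$.

An assignment $\alpha$ to the existential variables has at most $q$ bits. We use them as the coefficients of a polynomial $P_\alpha\in K[X]$ of degree less than $q$. For $\tau\in T$ let
$$H_{\alpha,\tau}=\bigl\{\bigl(x,\ u,\ \lambda(uP_\alpha(x))+\tau\bigr)\ \bigm|\ x,u\in K\bigr\}.$$
For fixed $\alpha$, these $q$ sets partition $V$.

Let $\mathcal I$ consist of all $I\subseteq V$ with the following two properties:

- $|I|\ge|V|/q$;
- whenever $I\cap H_{\alpha,\tau}=\emptyset$ for some $\alpha$ and $\tau$, the assignment $\alpha$ is refutable.

This family has the three required properties. Its members are nonempty, so $V$ is a hitting set. If $\psi$ is true, some $\alpha$ is not refutable, and all $q$ sets $H_{\alpha,\tau}$ are hitting sets. If $\psi$ is false, the second condition holds for every $I$.

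It remains to define $\mathcal I$ by a small CNF. We show that, for $|I|\ge|V|/q=Q^2$ and each $\tau$, all $\alpha$ with $I\cap H_{\alpha,\tau}=\emptyset$ can be listed in time polynomial in $q$. A list of refuting assignments $z$, one for each listed $\alpha$, is then a polynomial time checkable witness for $I\in\mathcal I$. The Cook–Levin construction turns the verifier into the required CNF $\Phi$.

For $x\in K$ let $I_x=\{(u,\sigma)\mid(x,u,\sigma)\in I\}$. Call $x$ *dense* if $|I_x|\ge Q/2$, and let $t$ be the number of dense elements. From $Q^2\le|I|\le tQq+Q^2/2$ we get
$$t\ge\frac{Q}{2q}=8q^3.$$

For dense $x$ we define the set of values that avoid $I$:
$$Z_x=\{b\in K\mid (u,\lambda(ub)+\tau)\notin I_x\text{ for all }u\in K\}.$$
Put $\beta=|Z_x|$, and let $n_{u,\sigma}$ be the number of $b\in Z_x$ with $\lambda(ub)+\tau=\sigma$. If $b\ne b'$, exactly $Q/q$ elements $u$ satisfy $\lambda(ub)=\lambda(ub')$. Consequently,
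$$\sum_{u,\sigma}\left(n_{u,\sigma}-\frac\beta q\right)^2
=Q\beta+\frac{Q\beta(\beta-1)}q-\frac{Q\beta^2}q\le Q\beta.$$
For $(u,\sigma)\in I_x$ we have $n_{u,\sigma}=0$. So the left side is at least $(Q/2)(\beta/q)^2$, which gives $\beta\le2q^2$.

Let $Z=\{(x,b)\mid x\text{ is dense and }b\in Z_x\}$. This set can be computed directly, and $|Z|\le2q^2t$. If $I\cap H_{\alpha,\tau}=\emptyset$, then $P_\alpha(x)\in Z_x$ for every dense $x$. Thus the graph of $P_\alpha$ contains $t$ points of $Z$. Since
$$2q|Z|\le4q^3t<t^2,$$
Theorem 5 applies with $D=q$. From its output we keep the polynomials of the form $P_\alpha$ with $I\cap H_{\alpha,\tau}=\emptyset$. This is the required list. □

**Proof of Lemma 9.** Let $D$ be the given diagram. We distribute its levels among $d$ players, and then restrict $f$ to a generalized inner product in which no player sees his own column.

*Step 1: Distributing the levels.* There are at most $rU/2$ levels. So we can choose a set $Y$ of $U/2$ data variables, each of which labels at most $r$ levels.

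We cut the sequence of levels into $p$ consecutive, possibly empty *segments*, each with at most
$$\left\lceil\frac{rU}{2p}\right\rceil\le\frac{rU}p$$
levels. The inequality uses $2p\le U$. Every segment is given independently and uniformly at random to one of the players $1,\dots,d$. A data variable is *hidden from $j$* if it does not occur in any segment of player $j$.

Let $X_j$ be the number of variables in $Y$ hidden from $j$. Each of them is hidden with probability at least
$$(1-1/d)^r\ge4^{-r/d}=\delta.$$
Hence $\mathrm E X_j\ge\delta U/2$.

For two variables without a common segment, the events of being hidden are independent. A variable in $Y$ shares a segment with at most $r\cdot rU/p$ variables. Therefore $\mathrm{Var}\,X_j\le r^2U^2/(2p)$. By Chebyshev's inequality and (1),
$$\Pr[X_j<\delta U/4]\le\frac{8r^2}{\delta^2p}<\frac1d.$$
We may thus fix a distribution of the segments in which at least $\delta U/4$ data variables are hidden from each player.

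*Step 2: Choosing the points.* For a point $g$ let
$$J_{g,j}=\{v\in V\mid y_{g,v}\text{ is hidden from }j\}.$$
Let $R_j$ be the set of points $g$ with $|J_{g,j}|\ge|V|/q$. Since $\psi$ is false, Lemma 7(3) shows that
$$J_{g,j}\in\mathcal I\qquad\text{for all }g\in R_j. \tag{4}$$
Counting the variables hidden from $j$ gives
$$\frac{\delta m^2|V|}{4}\le|R_j|\,|V|+\frac{m^2|V|}{q}.$$
As $\delta q\ge\delta m\ge8$, we obtain $|R_j|\ge\delta m^2/8$.

Choose $a,b\in F$ independently and uniformly. For different $t$, the values $at+b$ are uniform and pairwise independent. Hence $|R_j\cap L_{a,b}|$ has expectation
$$\mu_j=|R_j|/m\ge\delta m/8\ge8d$$
and variance at most $\mu_j$. By Chebyshev's inequality,
$$\Pr\bigl[\,|R_j\cap L_{a,b}|<d\,\bigr]\le\frac4{\mu_j}\le\frac1{2d}.$$
So at least half of the lines contain at least $d$ points of each of $R_1,\dots,R_d$. In particular, for some slope $a$ there are $n=m/2$ such lines of slope $a$.

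On the $i$th of these lines we greedily select distinct points $g_{i1},\dots,g_{id}$ with $g_{ij}\in R_j$. Lines of equal slope are disjoint, so all $nd$ selected points are distinct.

*Step 3: Restricting the function.* We set the slope variables to $a$. For a selected point $g=g_{ij}$ we put $I_g=J_{g,j}$. For every other point we put $I_g=V$. All these sets belong to $\mathcal I$, by (4) and Lemma 7(3). Hence the masters and copies can be fixed so that they describe these sets and satisfy (C1) and (C3).

Given a Boolean $n\times d$ matrix $\xi$, we assign the data variables as follows.

- For $g=g_{ij}$, the variables $y_{g,v}$ with $v\in I_g$ get the value $\xi_{ij}$. The other data variables of $g$ get the value 0.
- For an unselected point on one of the $n$ chosen lines, all data variables get the value 1.
- For all remaining points, all data variables get the value 0.

Then (C2) holds. The $i$th chosen line contributes $\bigwedge_j\xi_{ij}$ to the sum in (C4), and every other line of slope $a$ contributes 0. So on this input $f$ has the value $\mathrm{GIP}_{n,d}(\xi)$. Moreover, every variable whose value depends on column $j$ is hidden from player $j$.

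*Step 4: Covering the accepted matrices.* A path from the source to the 1-terminal visits the segments in increasing order. Its *trace* is the sequence $u_1,\ldots,u_h$ consisting of its first data node in each segment that it visits. Each segment contributes one data node or none, so there are at most $(S+1)^p$ traces.

For a fixed trace, let $u_{h+1}$ be the 1-terminal. Let $C$ be the set of matrices $\xi$ for which the following activated paths exist:

- a path from the source to $u_1$ without a data node before its end;
- for each $i\le h$, a path from $u_i$ to $u_{i+1}$ on which all data nodes before its end belong to the segment of $u_i$.

The first condition does not depend on $\xi$. The condition for $u_i$ does not depend on column $j$, where $j$ is the player who owns the segment of $u_i$. Thus $C$ is a cylinder intersection.

For $\xi\in C$ the paths join to an accepting path, so $\mathrm{GIP}_{n,d}(\xi)=1$. Conversely, every accepted matrix belongs to the set $C$ for the trace of one of its accepting paths.

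Since $n\ge2^d$, the fraction of matrices with $\mathrm{GIP}_{n,d}(\xi)=1$ is
$$\frac{1-(1-2^{1-d})^n}{2}\ge\frac14.$$
By Theorem 6, each set $C$ contains at most a fraction $\exp(-n/4^d)$ of all matrices. Hence
$$(S+1)^p\exp(-n/4^d)\ge\frac14.$$
With $n=m/2$, this is the claimed bound. □

## 6. Conclusion and open problems

BDD minimization is $\Sigma_2^p$-complete as soon as two tests of a variable are allowed on a path, and it remains so when all restrictions on the tests are removed. The same construction gives $\Sigma_2^p$-hardness of approximation, with a factor $\Omega(\log^2N)$ for BDDs, nondeterministic BDDs and $k$-BDDs, and a polynomial factor for $k$-IBDDs, where $k\ge2$ is fixed.

We have not obtained a polynomial factor for unrestricted BDDs or for $k$-BDDs. One logarithm in Theorem 2 comes from the density of the sets in Lemma 7. The other is the number of players, which Theorem 6 limits to $O(\log N)$. A substantially larger factor therefore seems to need a different lower bound argument. It also remains open whether the exponent in Theorem 3 can be brought arbitrarily close to 1, and whether the decision version of MinFBDD belongs to NP.

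## References

[1] N. Alon, W. Maass, Meanders and their applications in lower bounds arguments, J. Comput. System Sci. 37 (1988) 118–129.

[2] L. Babai, N. Nisan, M. Szegedy, Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs, J. Comput. System Sci. 45 (1992) 204–232.

[3] M. Blum, A.K. Chandra, M.N. Wegman, Equivalence of free Boolean graphs can be decided probabilistically in polynomial time, Inform. Process. Lett. 10 (1980) 80–82.

[4] B. Bollig, M. Sauerhoff, D. Sieling, I. Wegener, Hierarchy theorems for $k$OBDDs and $k$IBDDs, Theoret. Comput. Sci. 205 (1998) 45–60.

[5] B. Bollig, I. Wegener, Improving the variable ordering of OBDDs is NP-complete, IEEE Trans. Comput. 45 (1996) 993–1002.

[6] R.E. Bryant, Graph-based algorithms for Boolean function manipulation, IEEE Trans. Comput. 35 (1986) 677–691.

[7] D. Buchfuhrer, C. Umans, The complexity of Boolean formula minimization, J. Comput. System Sci. 77 (2011) 142–153.

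[8] S. Fortune, J. Hopcroft, E.M. Schmidt, The complexity of equivalence and containment for free single variable program schemes, in: Proceedings of ICALP, Lecture Notes in Computer Science, Vol. 62, Springer, Berlin, 1978, pp. 227–240.

[9] L. Glinskih, A. Riazanov, Partial minimum branching program size problem is ETH-hard, in: Proceedings of ITCS, LIPIcs, Vol. 325, 2025, Article 54.

[10] V. Guruswami, M. Sudan, Improved decoding of Reed–Solomon and algebraic-geometry codes, IEEE Trans. Inform. Theory 45 (1999) 1757–1767.

[11] R. Jaakkola, Propositional formula minimization is $\Sigma_2^p$-complete under many-one reductions, preprint, arXiv:2610.34516, 2026.

[12] J. Jain, J. Bitner, M.S. Abadir, J.A. Abraham, D.S. Fussell, Indexed BDDs: algorithmic advances in techniques to represent and verify Boolean functions, IEEE Trans. Comput. 46 (1997) 1230–1245.

[13] E. Kushilevitz, N. Nisan, Communication Complexity, Cambridge University Press, Cambridge, 1997.

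[14] E. Mossel, C. Umans, On the complexity of approximating the VC dimension, J. Comput. System Sci. 65 (2002) 660–671.

[15] M. Sauerhoff, I. Wegener, On the complexity of minimizing the OBDD size for incompletely specified functions, IEEE Trans. Comput. Aided Des. Integrated Circuits Systems 15 (1996) 1435–1437.

[16] Search-to-decision reductions for MCSP and beyond, preprint, arXiv:2612.43017.

[17] D. Sieling, The complexity of minimizing and learning OBDDs and FBDDs, Discrete Appl. Math. 122 (2002) 263–282.

[18] D. Sieling, The nonapproximability of OBDD minimization, Inform. and Comput. 172 (2002) 103–138.

[19] L.J. Stockmeyer, The polynomial-time hierarchy, Theoret. Comput. Sci. 3 (1976) 1–22.

[20] M. Sudan, Decoding of Reed Solomon codes beyond the error-correction bound, J. Complexity 13 (1997) 180–193.

[21] C. Umans, Hardness of approximating $\Sigma_2^p$ minimization problems, in: Proceedings of 40th Symposium on Foundations of Computer Science, 1999, pp. 465–474.

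[22] C. Umans, The minimum equivalent DNF problem and shortest implicants, J. Comput. System Sci. 63 (2001) 597–611.

[23] C. Wrathall, Complete sets and the polynomial-time hierarchy, Theoret. Comput. Sci. 3 (1976) 23–33.
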